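\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{obs}{Observation}
\newcommand{\spg}{\textsc{Shortest Path Game}}
\newcommand{\psp}{\textsf{PSPACE}}
\newcommand{\bd}{\operatorname{bd}}

\begin{document}

\title{A Dichotomy for the Shortest Path Game\\ on Minor-Closed Graph Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Shortest Path Game of Darmann, Pferschy and Schauer, two players build a common walk from $s$ to $t$ that has no closed subwalk of even length. They alternately choose and pay for the next edge. We determine the complexity of the equilibrium costs on every minor-closed class of graphs, for positive integer edge costs written in binary.

The decision problem is PSPACE-complete if the class contains all ladders, all rings of triangles, or all double fans with pendant triangles. On every other minor-closed class the equilibrium costs can be computed in polynomial time. The same classification holds for directed graphs if antiparallel arcs are allowed.

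In particular, the problem is PSPACE-complete on outerplanar graphs of pathwidth two and on cactus graphs with one additional edge. It is polynomial if every block becomes acyclic after deleting one vertex, and PSPACE-complete if two deletions per block are allowed.
\end{abstract}

\section{Introduction}

An instance of \spg~\cite{DPS} is a simple graph $G=(V,E)$ with edge costs $c$ and two distinct vertices $s$ and $t$. Throughout, costs are positive integers written in binary. Players $A$ and $B$ move a common token from $s$ until it first reaches $t$. They alternate, $A$ begins, and whoever moves pays for the edge used. Each player minimizes his own total payment. Two rules keep the game finite.
\begin{quote}
\textbf{(R1)} After every move it must remain possible to reach $t$ legally.

\textbf{(R2)} The walk must not contain a closed subwalk of even length.
\end{quote}
Odd closed subwalks are allowed. A player can use one to hand an unpleasant decision to his opponent. Following \cite{DPS}, we call this a \emph{swap}.

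Darmann, Pferschy and Schauer set out to identify the graph classes on which this game can be solved efficiently. We settle this question for all minor-closed classes.

\subsection{Solution concept}

A \emph{state} is a pair $(v,X)$ of a vertex and the player who moves there. This player is the \emph{decider}, and the other is the \emph{follower}. Rule (R2) says exactly that no state is repeated. Thus each vertex is visited at most twice, each edge is traversed at most twice, and no move can be reversed immediately. A vertex is \emph{exhausted} once both its states are used. A \emph{history} is an initial part of a play. A move forbidden by (R1) is a \emph{dead end}.

The subgame perfect equilibrium is obtained by backward induction. As in \cite{DPS}, an indifferent player takes the option that is cheaper for his opponent. Every history therefore has a unique \emph{value}: the pair of future costs of the decider and the follower, which the decider minimizes lexicographically. The resulting play is the \emph{spe-path}. The decision problem is the following.
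\begin{quote}
\spg: Given $G,c,s,t$ and bounds $C_A,C_B$, does $A$ pay at most $C_A$ and $B$ at most $C_B$ on the spe-path?
\end{quote}
Depth-first search of the game tree shows that it lies in \psp~\cite{DPS}.

A \emph{pendant triangle} at $v$ is a triangle through $v$ whose other two vertices have degree two. It offers a swap in which the decider pays for the two edges at $v$ and the follower pays for the third. The two directions around it are equivalent, and we identify them.

\subsection{Related literature}

Darmann, Pferschy and Schauer~\cite{DPS} proved that \spg\ is \psp-complete on directed and on undirected bipartite graphs. They gave polynomial algorithms for acyclic digraphs and for cactus graphs. They also showed that their decomposition fails on outerplanar graphs, and left the case of bounded treewidth open. We take from their cactus algorithm the connection strip, the contraction of branches into swaps, and the two exit values of a cut vertex.

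The closest game without costs is \textsc{Geography}, which is \psp-complete~\cite{Sch}. Bodlaender~\cite{Bod} solved its vertex version in linear time on graphs of bounded treewidth. H{\o}ivik and V{\aa}gset~\cite{HV} showed that its edge version is XNLP-hard when parameterized by pathwidth.

Our algorithm uses two structural results. One is the theorem of Huynh, Joret, Micek, Seweryn and Wollan~\cite{HJMSW} on graphs without a ladder minor. The other concerns bridge-depth, which Bougeret, Jansen and Sau~\cite{BJS} introduced for a classification of minor-closed classes in kernelization. Our reductions start from quantified Boolean formulas~\cite{SM} and from the subset-sum games of Fearnley and Jurdzi\'nski~\cite{FJ}, which build on work of Travers~\cite{Tra}.

\subsection{Our contribution}

For $k\ge3$ define three graphs.
\begin{itemize}
\item The \emph{ladder} $L_k$ is the $2\times k$ grid.
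\item The \emph{ring} $R_k$ is a cycle of length $k$ together with, for each of its edges, a new vertex adjacent to both ends of that edge.
\item The \emph{double fan with pendant triangles} $F_k$ consists of a path $v_1,\dots,v_k$, a pendant triangle at every $v_i$, and two further vertices adjacent to all $v_i$.
\end{itemize}

\begin{theorem}\label{main}
Let $\mathcal C$ be a minor-closed class of graphs, and let costs be positive integers in binary. If $\mathcal C$ contains all $L_k$, or all $R_k$, or all $F_k$, then \spg\ on $\mathcal C$ is \psp-complete. Otherwise the costs of the spe-path can be computed in polynomial time.

The same holds for digraphs, with antiparallel arcs allowed, whose underlying simple graph belongs to $\mathcal C$.
\end{theorem}

The degree of the polynomial depends on $\mathcal C$. Part (a) of the following corollary answers the treewidth question of \cite{DPS}.

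\begin{corollary}\label{cor}
With costs in binary, \spg\ is
\begin{itemize}
\item[(a)] \psp-complete on outerplanar graphs of pathwidth two, on cactus graphs with one additional edge, and on graphs in which every block has feedback vertex number at most two;
\item[(b)] polynomial if every block has feedback vertex number at most one, if the blocks have bounded cyclomatic number, or if the graph has bounded feedback vertex number or bounded circumference;
\item[(c)] polynomial on $H$-minor-free graphs if $H$ is a common minor of $L_k$, $R_k$ and $F_k$ for some $k$, and \psp-complete for every other $H$.
\end{itemize}
\end{corollary}

The three reductions in Section~\ref{hard} share one mechanism. The states left unused by a first passage through the graph record the players' choices. Near $t$, one player could begin a second passage whose cost depends on this record. That passage is never played in equilibrium, but its profitability determines whether both players suffer a large penalty. In this way we impose a global constraint on their choices.

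Section~\ref{easy} shows that there is no other source of hardness. A block may still admit exponentially many histories, but we compress them into polynomially many summaries.

\section{\psp-completeness}\label{hard}

\subsection{Selection games}

A \emph{selection game} consists of a nonempty set of \emph{admissible} bit strings of equal length, an integer score $\sigma(x)$ for each of them, and an owner for each bit. The bits are chosen in order by their owners, and every prefix must extend to an admissible string. Player $A$ minimizes the score and $B$ maximizes it.

\begin{lemma}\label{select}
Suppose that an instance of \spg\ has a history $h_x$ for each admissible $x$. Suppose that the prefixes of these histories form a subdivision of the tree of the selection game, with the same deciders at the branching nodes. Assume further:
\begin{itemize}
\item[(i)] There are integers $U,c_A,c_B$ such that $h_x$, followed by equilibrium play, has total costs $c_A+U\sigma(x)+e_A(x)$ for $A$ and $c_B-U\sigma(x)+e_B(x)$ for $B$, where $0\le e_A(x),e_B(x)<U$.
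\item[(ii)] At every inner node of this prefix tree, the equilibrium move stays in the tree.
\end{itemize}
Then the spe-path begins with an $h_x$ whose score is the minimax value of the selection game.
\end{lemma}

\begin{proof}
By (i), $A$ strictly prefers a lower score and $B$ a higher one. By (ii), only moves within the tree matter. Induction from the leaves gives the claim.
\end{proof}

By (i), a suitable choice of $C_A$ and $C_B$ then compares the minimax value with any given integer.

In a \emph{subset-sum game}, $A$ and $B$ alternately choose one number from each of an even number of given pairs of nonnegative integers. Player $A$ begins, and $B$ wins if the sum equals a given target $T\ge0$. Deciding the winner is \psp-complete~\cite{FJ}.

Append the pairs $(0,0)$ and $(0,Z)$, where $Z$ exceeds the sum of all numbers in the pairs, and put $\theta=T+Z$. Denote the resulting pairs by $(w_i^0,w_i^1)$ for $i=1,\dots,n$. Let $W$ be their largest entry and let $w(x)=\sum_i w_i^{x_i}$. The \emph{knapsack game} is the selection game with score $w(x)$ in which $x$ is admissible if $w(x)\le\theta$. Player $A$ owns the odd bits and $B$ the even bits. Every string ending in $0$ is admissible, so only the last choice is restricted. Hence the value is $\theta$ if and only if $B$ wins the subset-sum game.

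In the constructions below, an edge has cost $1$ unless stated otherwise. To put the \emph{stakes of $x_i=b$} on a route means to add $Uw_i^b$ to one of its edges paid by $A$, and $U(W-w_i^b)$ to one paid by $B$. All costs have polynomially many bits.

\subsection{Rings}

\begin{theorem}\label{ring}
\spg\ is \psp-complete on minors of rings, even on those that become a cactus when one edge is deleted.
\end{theorem}

\begin{proof}
We reduce from the knapsack game. Build a row of triangles and edges, joined in series, from $s$ to a vertex $r$. Each triangle has an entry, an exit and a tip. It can be passed by the \emph{short} route of one edge or by the \emph{long} route through the tip. The row consists of, in this order:
\begin{itemize}
\item for each $i=1,\dots,n$, a \emph{round} of two triangles followed by a path of two edges;
\item one edge, ending in a vertex $u'$;
\item a triangle with entry $u'$, tip $g'$ and exit $u$;
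\item a triangle with entry $u$, tip $g$ and exit $v$, followed by the edge $vr$.
\end{itemize}
Add the edge $rt$ and a path $r,r',s$. This graph is a minor of a ring, and deleting $r's$ leaves a cactus.

The history $h_x$ runs from $s$ to $u'$. In round $i$ it takes the routes (short, long) if $x_i=0$ and (long, short) if $x_i=1$. It uses five edges per round, so the owner of bit $i$ makes this choice, and $B$ decides at $u'$. Set
\[
U=5n+4,\qquad \Theta=U(\theta+1),\qquad H=n(UW+\Theta)+3\Theta .
\]
The two routes through the triangles of round $i$ are edge-disjoint, and we put the corresponding stakes on them. On each path of two edges, add $\Theta$ to the edge that $B$ pays in $h_x$. Finally let
\[
c(rr')=\Theta,\quad c(rt)=2\Theta,\quad c(r's)=c(u'g')=c(g'u)=H,\quad c(gv)=2H .
\]

Call a history along the row to $u'$ \emph{good} if it repeats no vertex and $A$ has paid less than $\Theta-2$. After the first round passed as (short, short) or (long, long), player $A$ would pay $\Theta$. In $h_x$ he pays $Uw(x)$ plus at most $5n+1$. So the good histories are exactly the $h_x$ with $x$ admissible.

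The next three observations concern first arrivals by histories that have not visited $r'$.

\begin{obs}\label{lap}
At $r$ the decider moves to $r'$ if and only if he is $B$, no vertex has been repeated, and $A$ has paid less than $\Theta$. In that case $A$ pays at least $H$ afterwards.
\end{obs}

After a move to $r'$, the row must be traversed again from the unused state $(s,B)$. This requires that $B$ decides at $r$ and that no vertex has been repeated. The second lap must visit each entry and exit in its remaining state, so it copies the first lap with the players exchanged. If $A$ paid $a$ in the first lap, then $B$ now pays $\Theta+a$. His alternative is to pay $2\Theta$ for $rt$, which he also prefers in a tie.

\begin{obs}
The value at $u$ is $(2\Theta+1,1)$ if the continuation $u,g,v,r$ would lead to a second lap. Otherwise it is $(2,2H+2\Theta)$.
\end{obs}

The play $u,g,v,r,t$ costs the decider $2$. Every other play costs him more, since he moves at least three times or pays for $rt$. This proves the second statement.

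In the first case the decider is $A$. Moving to $g'$ costs him at least $H$. Suppose he moves to $g$, and so arrives at $v$. Continuing to $r$ costs him at least $H$ by Observation~\ref{lap}. If he returns to $u$ instead, then $B$ chooses $u,g,v,r,t$ at cost $2$, and $A$ pays for $gv$. Therefore $A$ moves from $u$ to $v$. There $B$ prefers $r$ to the expensive edge $vg$, and $A$ pays for $rt$.

\begin{obs}\label{ringgate}
The value at $u'$ is $(2,2\Theta+1)$ after a good history. After any other history both players pay at least $H$.
\end{obs}

The long route to $u$ costs $A$ more than $\Theta$ and so excludes a second lap. It has value $(H+2,3H+2\Theta)$. After the short route, the continuation $u,g,v,r$ leads to a second lap exactly if the history is good. The short route thus costs the decider $2$ in the good case and $1+2H+2\Theta$ otherwise. The observation follows.

\medskip
It remains to consider plays that move from $s$ to $r'$ before reaching $u'$. If this is the first move, $A$ pays $H$. Otherwise $B$ pays $H$ for $sr'$, player $A$ pays $\Theta$ for $r'r$, and $B$ decides at $r$. We claim that moving to $v$ costs $B$ at most $3$ from then on.

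If $A$ answers with $u$, then $B$ can force $u,g,v,r,t$. If $A$ answers with $g$, then $B$ moves to $u$. Now $A$ must pay for $rt$ in any case, so his cheapest continuation is $u,v,r,t$. This proves the claim. Hence $B$ does not move to $t$, player $A$ eventually pays for $rt$, and the total cost of $A$ exceeds $3\Theta$.

After a good history, the total costs are below $3\Theta$ for $A$ and below $H$ for $B$. Together with Observation~\ref{ringgate}, this shows that nobody leaves the prefix tree of the good histories. The unit costs add up to less than $U$, so Lemma~\ref{select} applies.
\end{proof}

\subsection{Ladders}

\begin{theorem}\label{ladder}
\spg\ is \psp-complete on minors of ladders.
\end{theorem}

\begin{proof}
We again reduce from the knapsack game.

\medskip\noindent\textbf{The graph.}
Take two paths, the top and the bottom \emph{rail}, and label the vertices of each alternately $A$ and $B$. A state $(v,X)$ is \emph{natural} if $X$ is the label of $v$. Rungs are single edges between the rails. A \emph{straight} rung has top label $A$ and bottom label $B$. A \emph{twisted} rung has the same label at both ends. Unless stated otherwise, consecutive rungs are joined on each rail by two or three edges, as the labels require.

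From left to right there are sections $1,\dots,n+1$. Section $i\le n$ has five rungs, in the order
\[
\text{outer, straight, inner, straight, outer}
\]
(see Figure~\ref{fig}). The outer rungs are twisted and labelled with the owner of bit $i$. The inner rung is twisted and labelled $A$. Section $n+1$ has only an outer rung labelled $A$, followed by a straight rung.

The \emph{entry rail} of section $i$ is the top rail for odd $i$ and the bottom rail for even $i$. The other is its \emph{exit rail}. Between sections $i-1$ and $i$, the path on the entry rail of section $i$ is a \emph{wall}, and the path on the other rail is a \emph{passage}. The first rung has top end $s$ and bottom end $s'$, and there is a pendant triangle at $s'$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1.5cm,y=1.1cm]
\draw (-1.3,0)--(5.3,0);
\draw (-1.3,1)--(5.3,1);
\foreach \i in {0,2,4} \draw[dashed] (\i,0)--(\i,1);
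\draw (3,0)--(3,1);
\draw[line width=2pt,->] (-1.3,1)--(1,1)--(1,0)--(5.3,0);
\foreach \i/\l in {0/outer,1/straight,2/inner,3/straight,4/outer}
  \node[below] at (\i,-0.05) {\small\l};
\node[above] at (-0.7,1) {\small wall};
\node[above] at (-0.7,0) {\small passage};
\node[above] at (4.7,1) {\small passage};
\node[above] at (4.7,0) {\small wall};
\end{tikzpicture}
\caption{An odd section $i$. Twisted rungs are dashed. The bold route encodes $x_i=0$.}\label{fig}
\end{figure}

The \emph{final part} has two more rungs $p'q'$ and $pq$, with $p',p$ on the bottom rail and $p',q'$ labelled $B$. Here $p'p$ is a single edge, $q'$ and $q$ are joined by three edges, and $t$ is adjacent to $p$ and $q$. The top path from section $n+1$ to $q'$ is the \emph{gate}. The whole graph is a minor of a ladder.

In section $i\le n$, the history $h_x$ follows the entry rail, crosses straight rung number $x_i+1$, and follows the exit rail through the next wall. In section $n+1$ it crosses the straight rung and continues to $p'$. It uses only natural states, so the owner of bit $i$ chooses the rung in section $i$.

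\medskip\noindent\textbf{The costs.}
Let $U$ be the number of edges plus $3$. The two rail paths between the straight rungs of section $i$ correspond to the two values of $x_i$. Put the stakes on them.

Call an edge to the left of $p'q'$ \emph{light} unless it is an outer or straight rung or belongs to a wall or the gate. Let $S$ be the total cost of the light edges, and set
\[
\Lambda=2S+6,\qquad K=\Lambda(n+2+\theta),\qquad H=5(n+1)K,\qquad M=5H+K .
\]
The left and right outer rungs of section $i\le n$ cost $\Lambda(1+w_i^0)$ and $\Lambda(1+w_i^1)$. The outer rung of section $n+1$ costs $\Lambda$. Every straight rung and every wall edge costs $K$. Two edges of the gate cost $3H$ each. The edges from $q'$ to $q$ cost $H,H,1$. Finally, $c(pt)=2$ and $c(qt)=M$.

\medskip\noindent\textbf{The final part.}
Consider a history $h$ that first enters the final part at $p'$, with decider $X$ and follower $Y$. After $p',p,q$, player $X$ can either pay $M$ or walk to $q'$, where $Y$ must continue through the gate. Call the second option the \emph{tour}.

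\begin{obs}\label{final}
The value of $h$ is $(1,2)$ if $X$ would take the tour, and $(H+2,H+3)$ otherwise. If a tour returns to $p'$, the value there is $(H+2,H+3)$.
\end{obs}

Suppose $X$ moves from $p'$ to $q'$. Then $Y$ prefers the path to $q$ to the gate, $X$ continues to $p$ rather than paying $M$, and $Y$ moves to $t$. This gives $(H+2,H+3)$. Suppose instead that $X$ moves to $p$. Then $Y$ can finish for $2$. Moving to $q$ costs $Y$ only $1$ if $X$ then pays $M$, but at least $H$ if $X$ takes the tour. This proves the first statement.

The final part without $t$ is bipartite. A tour returning to $p'$ therefore finds a completely unused copy of its states. No further tour is possible, so the same calculation proves the second statement.

\medskip
A tour that comes back through the gate costs $X$ more than $7H>M$. Any other tour contains a \emph{return path} from the left end of the gate to $p'$. If $X$ pays $\kappa$ on this path, the tour costs him
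\begin{equation}\label{tour}
5H+\kappa+4\quad\text{or}\quad 5H+\kappa+5,
\end{equation}
depending only on the gate. So he takes the tour only if there is a \emph{cheap} return path, meaning one with $\kappa<K$.

\begin{obs}\label{cheap}
If a cheap return path exists, then it uses no wall and no straight rung, it makes the swap at $s'$, and $h=h_x$ for some bit string $x$. In particular $X=B$.
\end{obs}

Divide the rail states into two \emph{sides}. Side 1 consists of the natural bottom states and the unnatural top states, and side 2 of the others. Rail edges and twisted rungs preserve the side. A straight rung leads from side 1 to side 2 when $B$ crosses it, and from side 2 to side 1 when $A$ does. The swap at $s'$ changes the side.

The return path leads from side 1 to side 2 if $X=B$, and from side 2 to side 1 if $X=A$. Since it is cheap, it uses no wall, and $X$ crosses no straight rung. It can therefore reach its final side only by the swap at $s'$. This swap is available once, so $Y$ crosses no straight rung either.

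Thus the return path runs through all sections once on each side. It uses both states of $s'$ and of every passage vertex. It also uses, on each side, a state at an end of every twisted rung of the sections. If $h$ had crossed such a rung, it would have occupied both ends on one side. Hence $h$ avoids the triangle, the passages and the twisted rungs. It uses natural states only, and changes rails exactly once in every section. This proves the observation.

\begin{obs}\label{takes}
After $h_x$, player $B$ would take the tour if and only if $w(x)\le\theta$.
\end{obs}

Fix a section $i\le n$, and let $e$ be its straight rung used by $h_x$. On each side, a cheap return path must connect the exit rail at the left end of the section with the entry rail at the right end.

One side contains the natural states of the exit rail, which $h_x$ occupies from $e$ onwards. On that side the path must change rails to the left of $e$. Likewise, on the other side it must change rails to the right of $e$. At most two rungs are available on either side, so exactly one is crossed. One of the two crossings has to use the outer rung of cost $\Lambda(1+w_i^{x_i})$. The other may use the inner rung or the remaining outer rung. In section $n+1$ the outer rung is crossed once.

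All these outer rungs are paid by $B$. Indeed, the path runs leftwards on side 1 and rightwards on side 2. So its crossings start in unnatural states in odd sections and in natural states in even sections.

Let $\rho$ be the return path that uses all inner rungs. On $\rho$, player $B$ pays between $\Lambda(n+1+w(x))$ and $\Lambda(n+1+w(x))+2S$, and $A$ pays at most $2S$. Every other cheap return path contains an additional outer rung. If $w(x)>\theta$, there is consequently no cheap return path.

Let $w(x)\le\theta$. We show that a tour follows $\rho$, by checking that every deviation is worse for the player who makes it. Every other return path costs $B$ more than $\rho$, and so does coming back through the gate. The alternatives of $A$ are of three kinds.
\begin{itemize}
\item He can take a rung that $\rho$ passes by. This rung is straight or outer, because $\rho$ visits a natural state of an inner rung only when crossing it.
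\item At a natural end of a rung crossed by $\rho$, he can take the rail direction that $\rho$ does not use. It leads to an occupied end of the straight rung used by $h_x$, so it is a dead end.
\item At an unnatural end of a rung crossed by $\rho$, he can likewise take the unused rail direction. Since $A$ decides there, this is an outer rung of an even section, and the direction leads into a wall.
\end{itemize}
Each legal deviation costs $A$ at least $\Lambda>2S$. Afterwards he pays $H+2$ from $p'$, as he does after $\rho$, or at least $3H$ in the gate. By backward induction the tour follows $\rho$. By \eqref{tour} it costs $B$ less than $M$, which proves the observation.

\medskip
An admissible $h_x$ therefore has value $(1,2)$, and its total costs are below $H$. By Observations~\ref{final}--\ref{takes}, every other first entry at $p'$ costs both players at least $H$. So does a first entry through the gate. The payments for walls and straight rungs in $h_x$ do not depend on $x$. Hence Lemma~\ref{select} applies.
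\end{proof}

\subsection{Double fans with pendant triangles}

\begin{theorem}\label{fan}
\spg\ is \psp-complete on subgraphs of the graphs $F_k$.
\end{theorem}

\begin{proof}
Take a quantified Boolean formula with variables $x_1,\dots,x_n$ and a matrix in conjunctive normal form with clauses $C_1,\dots,C_m$. Deciding its truth is \psp-complete~\cite{SM}.

Consider the selection game with bits $x_1,\dots,x_n,y_1,\dots,y_m$, in which $A$ owns the existential variables and $B$ owns all other bits. Let $j(y)$ be the largest $j$ with $y_j=1$, and put $j(y)=0$ if there is none. The string $(x,y)$ is admissible if $j(y)=0$ or $x$ violates $C_{j(y)}$. Its score is $\sum_j y_j$. The value is $0$ if and only if the formula is true.

\medskip\noindent\textbf{The graph.}
There are two special vertices $z$ and $t$, and a path starting in $s$, called the \emph{spine}. The spine is assembled from three kinds of parts.
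\begin{itemize}
\item A \emph{switch} is a vertex with a pendant triangle.
\item A \emph{port} is an edge $\ell\ell'$ with three \emph{spokes} $\ell z$, $\ell t$ and $\ell'z$.
\item A \emph{barrier} with parameter $T$ consists of an edge of cost $3T$, an edge of cost $2T$, a vertex with a pendant triangle, and an edge of cost $T$, in this order.
\end{itemize}
Every switch and every port has a barrier before and after it. After the last barrier, the spine ends with three consecutive vertices $e_1,e_2,e_3$. All three are adjacent to $t$, and $e_3$ is also adjacent to $z$.

A history is \emph{regular} if it runs forward along the spine, swapping at every barrier and at an arbitrary set of switches. Each barrier then costs both players $3T$, apart from unit costs.

For a regular history up to $e_1$, let $Q$ be the decider at $e_1$ and $P$ the other player. A port is \emph{open} if $P$ decided at its vertex $\ell$, and \emph{closed} otherwise. This depends only on the parity of the number of later swaps at switches. A port is \emph{odd} if it is open exactly when that number is odd, and \emph{even} otherwise. Inserting a unit edge on both sides of a port changes its type, so we may prescribe the types.

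For each bit, in order, the spine has a segment consisting of an odd \emph{check port}, a switch, a middle part and a second switch.
\begin{itemize}
\item The middle part for $x_i$ has an odd \emph{literal port} with label $j$ for each clause $C_j$ containing $x_i$. It has an even one for each $C_j$ containing $\bar x_i$.
\item The middle part for $y_j$ has an even \emph{index port} with label $j$, and a \emph{stake edge}.
\end{itemize}
After these segments come an odd check port, a switch $f_1$, another odd check port, and a switch $f_2$. Insert unit edges so that the following holds when no switch is used: the owner of each bit decides at its first switch, $B$ pays the stake edges, $Q$ decides at $f_1$, and $P$ decides at $f_2$.

Off the spine, add an index port with label $0$ and a pendant triangle at $z$. Deleting $z$ and $t$ leaves disjoint paths with pendant triangles, and $z,t$ have neighbours only on these paths. So the graph is a subgraph of some $F_k$.

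All check ports are closed exactly if $f_1$ and $f_2$ are unused and, in each segment, both switches or neither are used. Such a history encodes a string $(x,y)$, in which a bit is $1$ if its switches are used. A literal port is then open exactly if its literal is true. For $j\ge1$, index port $j$ is closed exactly if $y_j=1$, and this is also when $A$ pays its stake edge.

\medskip\noindent\textbf{The costs.}
Let $\nu$ be the number of edges, and set
\[
\gamma=20\nu,\qquad U=2\gamma,\qquad H=(m+1)U .
\]
Stake edges cost $U+1$. Going around the triangles, the edges at $f_1$ cost $H,1,1$, and those at $f_2$ cost $\gamma/4,3H,\gamma/4$. Let $c(e_1t)=c(e_2t)=\gamma$.

Choose the barrier parameters from right to left. Each $T$ is $\gamma+3$ plus the total cost of the spine and its triangles beyond that barrier. Let $\Lambda$ be $\gamma+3$ plus the total cost of the whole spine and its triangles, and put $\Omega=(4m+8)\Lambda$.

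The edge $e_3z$ and all spokes $\ell'z$ cost $\Omega$. The triangle at $z$ has costs $1,\Omega,1$, and $c(e_3t)=2\Omega$. The remaining spokes cost $c(\ell z)=\alpha\Lambda$ and $c(\ell t)=\tau\Lambda$, as follows.
\[
\begin{array}{l|cc}
\text{port}&\alpha&\tau\\\hline
\text{index, label } j&\alpha_j=2m+3-2j&\tau_j=2m+6+2j\\
\text{literal, label } i&2m+5+2i&2m+2-2i\\
\text{check}&2m+5&1
\end{array}
\]

Given a regular history up to $e_1$, let $j$ be the largest label of a closed index port, or $0$ if there is none. The history raises an \emph{alarm} if a check port or a literal port with label $j$ is open. The histories without alarm are exactly the encodings of admissible strings.

\begin{obs}\label{alarm}
After a regular history, the value at $e_1$ is $(1,\gamma)$ if there is an alarm, and $(\gamma,0)$ otherwise.
\end{obs}

Suppose that $Q$ moves from $e_3$ to $z$. The exhausted barrier vertices prevent any movement along the spine between ports. From $z$, player $P$ can enter an open port through $\ell$, and a closed one only through $\ell'$. For $Q$ it is the other way round. Port $0$ is available to both.

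Suppose $P$ returns the token to $z$ through the triangle at $z$ or through a port entered at $\ell$. Then $Q$ takes the cheapest available spoke, which leads into index port $j$, and $P$ must move to $t$. Here $Q$ pays $\alpha_j\Lambda$ and $P$ pays $\tau_j\Lambda$. Hence the swap in the triangle at $z$ costs $P$ a total of $2+\tau_j\Lambda<\Omega$. In particular, $P$ avoids every option in which he pays for a spoke $\ell'z$.

Now suppose $P$ enters a port through $\ell$. Player $Q$ can move to $t$ for $\tau\Lambda$. He can also move to $\ell'$, which costs him $1+\alpha_j\Lambda$ in total and makes $P$ pay for $\ell'z$. By the table, $Q$ moves to $t$ exactly at check ports and at literal ports with label $i\ge j$. Entering such a port costs $P$ only $\alpha\Lambda$. This beats the triangle exactly for check ports and for $i\le j$.

Thus $P$ enters a port exactly if there is an alarm. In that case the move from $e_3$ to $z$ costs $Q$ less than $2\Omega$, so he makes it, and $P$ pays more than $\gamma$. Without an alarm it costs $Q$ more than $2\Omega$, so he moves from $e_3$ to $t$.

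With an alarm, $P$ therefore leaves for $t$ at $e_2$, and $Q$ moves from $e_1$ to $e_2$. Without an alarm, $P$ would continue to $e_3$, so $Q$ leaves at $e_1$. This proves the observation.

\begin{obs}
From a regular history, equilibrium play remains regular up to $e_1$.
\end{obs}

Use backward induction. A regular continuation costs each player at most $\gamma$ plus the total cost of the remaining spine and its triangles. A spoke costs at least $\Lambda$, which is more. Omitting the swap at a barrier costs the decider at least $T$, while making it costs him less than $T$. Turning back after this swap costs the new decider at least $2T$, while going on costs him less than $2T$. Turning back after a switch is a dead end, since the preceding barrier vertex is exhausted. There are no other irregular moves.

\medskip
From now on disregard the amounts $3T$, which both players always pay. Call a regular history \emph{sound} if continuing it without using further switches raises no alarm.

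Consider $f_2$. A swap opens the last check port and makes the decider play the role of $Q$. By Observation~\ref{alarm} it costs him between $\gamma/2$ and $\gamma/2+\nu$, and it costs the follower at least $3H$. Without a swap the decider is $P$. He then pays at most $\nu$ if the history is sound, and at least $\gamma$ otherwise. So he swaps exactly if the history is not sound.

Now consider $f_1$. A swap makes the history unsound and makes the same player decide at $f_2$. It costs him between $H$ and $H+\gamma$, and it costs his opponent at least $3H$. Without a swap he is the follower at $f_2$. He then pays at most $\gamma+\nu$ if the history is sound, and at least $3H$ otherwise.

After an unsound arrival at $f_1$, both players therefore pay at least $H$. After a sound arrival, the play encodes an admissible $(x,y)$. Its total costs are $U\sum_jy_j$ for $A$ and $U(m-\sum_jy_j)$ for $B$, each increased by at most $\gamma+\nu<U$. Both totals are below $H$. Hence Lemma~\ref{select} applies.
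\end{proof}

\section{\spg\ on the remaining classes}\label{easy}

Let $\mathcal C$ be a minor-closed class that contains none of the three families entirely. Each family is increasing in the minor order. So there is a fixed $k$ such that no graph in $\mathcal C$ has $L_k$, $R_k$ or $F_k$ as a minor.

This section applies equally to digraphs, where structural terms refer to the underlying simple graph. It is convenient to allow dead ends and give them the value $\infty$.

\subsection{Structure of the blocks}

A \emph{tree of bridges} of a graph is a subtree all of whose edges are bridges. A single vertex is allowed. The \emph{bridge-depth} $\bd$ of the empty graph is $0$, and that of a disconnected graph is the maximum over its components. For a connected graph $G$ it is $1+\min_T\bd(G-V(T))$, where $T$ ranges over the trees of bridges.

A \emph{chain} of length $\ell$, called a necklace minor in \cite{BJS}, is a sequence of disjoint connected vertex sets $S_0,\dots,S_\ell$ with two edges between any two consecutive sets. We call such a pair of edges a \emph{link}. We use the following published results.
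\begin{itemize}
\item Bridge-depth does not increase under taking minors. For bounded bridge-depth, an optimal tree of bridges can be found in polynomial time. Bridge-depth is bounded by a function of the maximum length of a chain~\cite[Sections 3 and 4]{BJS}.
\item For each $k$ there is a number $\chi$ with the following property. Every graph without an $L_k$ minor has a vertex colouring with at most $\chi$ colours in which every $2$-connected subgraph has a colour that occurs exactly once~\cite[Theorem 1]{HJMSW}.
\end{itemize}

\begin{lemma}\label{blocks}
The $2$-connected graphs without $L_k$ and $R_k$ minors have bounded bridge-depth. This remains true after adding pendant triangles.
\end{lemma}

\begin{proof}
We bound the length of a chain by a number $\lambda(\chi)$, using induction on the number $\chi$ of colours. The case $\chi=0$ is vacuous. Let $v$ have a unique colour in the $2$-connected graph $G$, and consider a chain in $G-v$.

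Choose a path $\pi$ through its sets in order, using one edge of each link. The two edges of a link lie on a cycle, and hence in a $2$-connected block of $G-v$. A path meets a block in a subpath, so the links in one block are consecutive. A connected set meets a block in a connected set, so these links form a chain of that block. There are therefore at most $\lambda(\chi-1)$ of them.

Suppose $\pi$ uses edges of $k+2$ different $2$-connected blocks. Let $a$ be the vertex where it enters the second, and $a'$ the vertex where it leaves the $(k+1)$-st. Both are cut vertices of $G-v$. As $G$ is $2$-connected, $v$ has a neighbour in the component of $G-v-a$ that contains the start of $\pi$. The same holds for $a'$ and the end of $\pi$. This gives a path from $a'$ to $a$ through $v$ which avoids everything between $a$ and $a'$.

Each of the $k$ middle blocks has a cycle through the two vertices where $\pi$ enters and leaves it. Contracting these cycles to triangles yields an $R_k$ minor, a contradiction. So chains in $G-v$ have length at most $(k+1)\lambda(\chi-1)$, and we may take $\lambda(\chi)=2(k+1)\lambda(\chi-1)+2$.

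Adding pendant triangles raises the bridge-depth by at most one. Indeed, trees of bridges remain trees of bridges, and each triangle becomes an isolated edge once its root is deleted.
\end{proof}

\subsection{Summaries of histories}

A \emph{trace} in a vertex set $C$ is a family of walks in $C$, with their deciders specified, which together repeat no state. A \emph{pocket} of a trace is a set $\Pi\subseteq C$ with two properties. It contains no end of a walk of the trace. Also, its non-exhausted vertices together have at most one neighbour in $V\setminus\Pi$, called its \emph{anchor}.

A pocket with anchor $z$ has two \emph{swap values}, one for each state of $z$. Each is the value of the game from that state to the other state of $z$, played through the unused states of $\Pi$. Without an anchor, both values are $\infty$.

\begin{obs}\label{pocket}
If the current vertex and the target lie outside a pocket, then the pocket can be replaced by two swap options at its anchor, with these values, without changing the value of the game.
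\end{obs}

Indeed, a play that enters the pocket must leave it through the other state of the anchor, and it can never enter again. The continuation is thus independent of the route inside. Adding a fixed pair of costs does not change lexicographic comparisons.

A \emph{swap game of depth $d$} is given by a vertex set $K$ with $\bd(G[K])\le d$, a vertex $z\notin K$, and at most one walk in $K$ whose states are forbidden. It is played through $K$ from one state of $z$ to the other.

\begin{lemma}\label{summary}
Fix $k$, $d$ and $b$. Let $G$ have no $F_k$ minor. Let $C$ be a connected vertex set with $\bd(G[C])\le d$ and at most $b$ neighbours outside $C$. Every trace of at most $b$ walks in $C$ can be assigned a \emph{summary} with the following properties.
\begin{itemize}
\item[(a)] The summary determines a family of disjoint pockets, their anchors and swap values, and all used states of $C$ outside these pockets. No anchor lies in one of the pockets.
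\item[(b)] For given $C$ there are only $|V|^{O(1)}$ different summaries.
\item[(c)] The summary can be computed in polynomial time with an oracle for swap games of depth $d$. If the values of pockets anchored outside $C$ are omitted, depth $d-1$ suffices.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $d$, for all $b$ simultaneously. For $d=0$ there is nothing to prove. Fix an optimal tree of bridges $T$ of $G[C]$, and call the components of $G[C]-V(T)$ \emph{children}.

A child has bridge-depth at most $d-1$. It has exactly one neighbour in $T$, its \emph{root}, since otherwise an edge of $T$ would lie on a cycle. It therefore has at most $b+1$ neighbours in all. The root is visited at most twice, so the trace induces at most $b+2$ walks in the child. Hence the induction hypothesis applies to children.

\medskip\noindent\textbf{The shape of a walk.}
Consider a walk of the trace that meets $T$. Its \emph{backbone} is the path $v_1,\dots,v_r$ in $T$ from its first to its last vertex in $T$. Each backbone edge is a bridge that the walk crosses an odd number of times, and hence exactly once. So the walk consists of an initial part in a child, the backbone with at most one closed \emph{excursion} at each $v_i$, and a final part in a child. The initial and final parts may be empty.

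If an excursion begins with an edge of $T$, it must end with the same edge. In between it makes exactly one excursion at the other end of that edge. Repeating this argument, every excursion follows a path in $T$, enters one child from the end of this path, and comes back along the same path. We call this path its \emph{stem}. The stem contains $v_i$, and all its vertices are exhausted.

Let $N_i$ be the component containing $v_i$ after the backbone edges are deleted from $G[C]$. An excursion at $v_i$ stays in $N_i$. It has odd length, so $N_i$ then contains a cycle.

\medskip\noindent\textbf{Grouping the excursions.}
Call an interval $[i,j]$ \emph{plain} if $N_i\cup\dots\cup N_j$ contains no end of a walk of the trace and has at most one neighbour outside $C$. Divide the indices of the excursions into groups, from left to right. Start a group with the first remaining index, and add further indices as long as the interval spanned by the group is plain.

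We claim that the number of groups is bounded. The interval from the first index of one group to the first index of the next is not plain. Taking every second group gives disjoint non-plain intervals, each containing an excursion. At most $2b$ of them contain an end of a walk. Each of the others has two neighbours outside $C$.

Suppose that $2k$ of them are adjacent to the same two outside vertices. Divide these intervals into $k$ consecutive pairs. In the first interval of a pair, reduce a set $N_i$ containing a cycle to a pendant triangle at $v_i$, by deletions and contractions. Contract the sets of the second interval, and the backbone leading to them, into $v_i$. This produces an $F_k$ minor, a contradiction. There are therefore $O(kb^2)$ groups.

A group with at least two indices spans a plain interval $[i,j]$. Put $\Pi=N_i\cup\dots\cup N_j$. Within $C$, only the exhausted vertices $v_i$ and $v_j$ have neighbours outside $\Pi$. Thus $\Pi$ is a pocket, its anchor (if any) lies outside $C$, and no other walk of the trace meets it.

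The pockets of one walk are clearly disjoint. A pocket $\Pi'$ of another walk is connected and contains a vertex outside $\Pi$. If it met $\Pi$, it would contain $v_i$ or $v_j$, which is impossible because the first walk avoids $\Pi'$. So all these pockets are disjoint. Each child lies, together with its root, either inside one of them or outside all of them.

\medskip\noindent\textbf{The summary.}
For every walk that meets $T$, record:
\begin{itemize}
\item its first and last state in $T$;
\item for each group, its first and last backbone vertex and the decider after its last excursion;
\item for each group with one index, its stem;
\item for each larger group, the anchor and the two swap values of its pocket.
\end{itemize}
Also record the children that the trace meets outside these pockets, together with their summaries. Each such child contains an end of a walk or belongs to the excursion of a group with one index, so their number is bounded. Together with the pockets recorded inside the children, these data give (a).

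\medskip\noindent\textbf{Counting and computing.}
The summary has boundedly many entries. For (b) it remains to show that a recorded swap value has only polynomially many possibilities.

Delete from a pocket $\Pi$ the stems of its excursions, and call the remaining components \emph{cells}. The stems are exhausted, so a swap through $\Pi$ stays in one cell. The decider at the anchor selects that cell by his first move. A finite swap value of $\Pi$ is therefore the lexicographically smallest of the corresponding values of its cells. There are three kinds of cells.
\begin{enumerate}
\item The union of the sets $N_i$ strictly between two consecutive excursions. Its used states form one path of $T$. Cell and states are determined by two vertices and one decider.
\item A component of $N_i$ minus a stem that the trace does not meet. It is determined by the two ends of the stem and one of its own vertices.
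\item The child entered by an excursion. It contains one walk of the trace. By (a) for this child and Observation~\ref{pocket}, the anchor and the summary of this walk determine the swap values of the cell.
\end{enumerate}
Each kind yields polynomially many possible values over all traces, the third by induction. This proves (b).

The value of a cell is that of a swap game of depth $d$, and everything else is read off from the trace or computed recursively. The pockets formed at the present level have no anchor in $C$. If their values are omitted, the oracle is needed only inside children. This proves (c).
\end{proof}

We use summaries by memoization. Suppose that each history has a \emph{key}, computable in polynomial time, which determines its value, and that there are polynomially many keys. Run depth-first backward induction, store the value of a key as soon as it is known, and do not expand a history whose key has a stored value. All expansions of one key begin before any of them ends. They therefore lie on one branch, and there are at most $2|V|$ of them. The total time is polynomial.

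\begin{lemma}\label{swaps}
For fixed $k$ and $d$, swap games of depth $d$ in graphs without an $F_k$ minor can be solved in polynomial time.
\end{lemma}

\begin{proof}
Use induction on $d$. For $d=0$ no swap is possible. Otherwise, after the first move the play stays in one component $C$ of $G[K]$ until it ends at $z$. Work in $G[C\cup\{z\}]$.

The forbidden walk and the current history induce a trace of at most two walks in $C$. Pockets anchored at $z$ cannot be entered before the game ends, so we omit their values. By Lemma~\ref{summary}(a) and Observation~\ref{pocket}, the remaining summary and the current state determine the value. By (b) there are polynomially many such keys. By (c) and the induction hypothesis, they can be computed in polynomial time.
\end{proof}

Consequently, the full summaries of Lemma~\ref{summary} can also be computed in polynomial time.

\subsection{Contraction of the branches}

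Let $G\in\mathcal C$. We may assume that $G$ is connected. As in \cite{DPS}, the \emph{connection strip} consists of the blocks $G_1,\dots,G_q$ traversed by the simple paths from $s$ to $t$. Bridges count as blocks.

Process the other blocks from the leaves of the block tree towards the strip. When a block is processed, let $z$ be its cut vertex towards the strip. All its other vertices carry only pendant triangles by then. Let $K$ consist of these other vertices and their triangles. By Lemmas~\ref{blocks} and~\ref{swaps}, we can compute the value of a swap from $z$ through $K$. It is the same for both states of $z$.

If no swap is possible, delete $K$. Otherwise let $(\delta,\varphi)$ be the value, where $\delta\ge2$ and $\varphi\ge1$. Replace $K$ by a pendant triangle at $z$ with costs $1,\varphi,\delta-1$, directed cyclically in the case of digraphs. By Observation~\ref{pocket}, this preserves the value of the game. The set $K\cup\{z\}$ contained a cycle, so the new graph is a minor of the old one and still belongs to $\mathcal C$.

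In the end only the strip and pendant triangles remain.

\subsection{Main part of the algorithm and running time}

Put $a_0=s$ and $a_q=t$, and for $0<i<q$ let $a_i$ be the common vertex of $G_i$ and $G_{i+1}$. Let $K_i$ consist of the vertices of $G_i-a_i$ and their pendant triangles. This set is connected, has bounded bridge-depth, and has $a_i$ as its only neighbour on the side of $t$.

Consider the game from $a_i$ to $t$ in $K_{i+1}\cup\dots\cup K_q\cup\{t\}$. Let $\eta_i^2$ be its value, and let $\eta_i^1$ be its value when $a_i$ must not be visited again. We have $\eta_q^1=\eta_q^2=(0,0)$, and we want $\eta_0^2$.

A play that moves from $a_i$ to another vertex on the side of $t$ never returns to $K_i$, since it would have to visit $a_i$ three times. Thus $\eta_{i-1}^2$ is the value of the following game in $G[K_i\cup\{a_i\}]$, started at $a_{i-1}$. At $a_i$ the decider may stop, with value $\eta_i^2$ on the first visit and $\eta_i^1$ on the second. For $i=q$ he must stop on the first visit. To obtain $\eta_{i-1}^1$, we also forbid the second state of $a_{i-1}$, which we treat as a walk of length zero.

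In either game, a history induces a trace of at most four walks in $K_i$. As its key we take the summary of this trace in $G[K_i\cup\{a_i\}]$, the current state, and the used states of $a_i$. By Observation~\ref{pocket} the key determines the value. By Lemmas~\ref{summary} and~\ref{swaps}, memoization solves the game in polynomial time.

The algorithm solves at most two games for each block. Every finite cost that occurs is at most twice the sum of the input costs. We have proved the following.

\begin{theorem}\label{algo}
For every fixed $k$, the costs of the spe-path can be computed in polynomial time on graphs and digraphs whose underlying simple graph has none of $L_k$, $R_k$ and $F_k$ as a minor.
\end{theorem}

\section{The classification and some observations}

Theorems~\ref{ring}, \ref{ladder}, \ref{fan} and~\ref{algo} together prove Theorem~\ref{main}. For hardness on digraphs, replace every edge by two opposite arcs of the same cost.

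\begin{proof}[Proof of Corollary~\ref{cor}]
Minors of ladders are outerplanar and have pathwidth at most two. Every block of a subgraph of $F_k$ is a triangle or becomes acyclic when the two added vertices are deleted. Together with Theorem~\ref{ring}, this gives (a).

The classes in (b) are minor-closed, because every block of a minor is a minor of a block. For large $k$, each of $L_k$, $R_k$ and $F_k$ has many disjoint cycles. Each also has a block with a long cycle, large cyclomatic number and feedback vertex number at least two. So these classes exclude all three graphs for some $k$.

Part (c) is Theorem~\ref{main} for the class of $H$-minor-free graphs.
\end{proof}

None of the three families can be omitted from Theorem~\ref{main}, because the minors of one family never include all of another. The graphs $F_k$ are not outerplanar, while ladders and rings are. Minors of $R_k$ and $F_k$ become disjoint unions of cacti after deleting two vertices, while $L_9$ does not. Finally, $R_6$ has pathwidth three and has three disjoint cycles in one block, so it is not a minor of any $L_k$ or $F_k$.

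All three reductions use exponentially large costs. The algorithm also applies to costs written in unary, but we do not determine the full boundary in that setting.

\begin{thebibliography}{9}

\bibitem{Bod}
H.~L. Bodlaender.
Complexity of path-forming games.
\emph{Theoretical Computer Science}, 110(1):215--245, 1993.

\bibitem{BJS}
M.~Bougeret, B.~M.~P. Jansen, and I.~Sau.
Bridge-depth characterizes which structural parameterizations of Vertex Cover admit a polynomial kernel.
In \emph{Proceedings of ICALP 2020}. Full version: arXiv:2004.12865.

\bibitem{DPS}
A.~Darmann, U.~Pferschy, and J.~Schauer.
On the Shortest Path Game.
\emph{Discrete Applied Mathematics}, 217:3--18, 2017. arXiv:1506.00462.

\bibitem{FJ}
J.~Fearnley and M.~Jurdzi\'nski.
Reachability in two-clock timed automata is PSPACE-complete.
\emph{Information and Computation}, 243:26--36, 2015. arXiv:1302.3109.

\bibitem{HV}
T.~K. H{\o}ivik and E.~R. V{\aa}gset.
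Edge Geography is XNLP-hard for pathwidth and in XP for tree-partition width.
arXiv:2607.03189, 2026.

\bibitem{HJMSW}
T.~Huynh, G.~Joret, P.~Micek, M.~T. Seweryn, and P.~Wollan.
Excluding a ladder.
\emph{Combinatorica}, 42:405--432, 2022. arXiv:2002.00496.

\bibitem{Sch}
T.~J. Schaefer.
On the complexity of some two-person perfect-information games.
\emph{Journal of Computer and System Sciences}, 16(2):185--225, 1978.

\bibitem{SM}
L.~J. Stockmeyer and A.~R. Meyer.
Word problems requiring exponential time.
In \emph{Proceedings of STOC 1973}, pages 1--9.

\bibitem{Tra}
S.~Travers.
The complexity of membership problems for circuits over sets of integers.
\emph{Theoretical Computer Science}, 369:211--229, 2006.

\end{thebibliography}

\end{document}
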